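# Reconstruction of Hawkes networks in almost linear time when triggering is localized in space and time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the network behind a multivariate spatiotemporal Hawkes process can be reconstructed without examining all pairs of nodes. We consider uniformly stable networks of $U$ users, each with of order $n$ events, whose triggering has a known bounded range. The triggering densities are otherwise unknown. The background rates may be arbitrarily inhomogeneous, provided that each user has at most $1/R$ expected background events within any one triggering range. If all nonzero weights are at least $k$, and $kR$ and $kn/\log U$ exceed a constant, then a counting algorithm recovers the directed network exactly with high probability. For fixed $k$, its expected running time is almost linear in the number of events whenever $R\to\infty$, and linear when $R$ is at least a fixed power of $U$. We also prove three lower bounds. The number of events required is optimal up to a constant. In a regime where $k$ is a fixed power of $1/R$, a smaller exponent in the running time would beat Dubiner's exponent for the light bulb problem. Finally, there are networks on which cumulant statistics of any fixed order need of order $k^{-2}$ events to move by one standard deviation, however large $R$ is.

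**Keywords** Point processes · Network reconstruction · Computational complexity · Hashing · Cumulants

## 1 Introduction

Spatiotemporal Hawkes (ST-Hawkes) processes describe events that trigger further events nearby, such as earthquakes (Ogata 1998) and crimes (Mohler et al. 2011). In the multivariate model each event belongs to one of $U$ users, and a triggering matrix records who influences whom. Estimating this matrix from $N$ events is a way to uncover a hidden social network (Yuan et al. 2019).

The main obstacle is scale. Yuan et al. (2021) combined the cumulant method of Achab et al. (2017) with an analytic estimate of the triggering density. Their cost is linear in $N$ for fixed $U$, but their bound contains the terms $NU^2$ and $U^3$. They also observed that using the locations made reconstruction both more accurate and *faster* than using the times alone, because most events that are close in time are far apart in space. They left inhomogeneous backgrounds for future work. We ask how much locations can save, in data and in computation.

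Statistical guarantees for large Hawkes networks are available for penalized least squares (Hansen et al. 2015; Cai et al. 2020; Baars et al. 2026) and for Bayesian methods (Rousseau et al. 2025). Linkerhägner et al. (2026) show that an observation time of order $\log U$ is necessary and sufficient for sparse, weakly interacting networks with exponential kernels. Mossel and Sridhar (2026) recover sparse dependency graphs under time-varying backgrounds by counting pairs and triples of events. To our knowledge, all procedures with recovery guarantees consider each of the $U^2$ possible edges. Nickel and Le (2020) and Peixoto (2024) give scalable methods without such guarantees. Comparing only nearby events does not remove the quadratic cost: with homogeneous backgrounds there are about $NU/R$ nearby pairs, where $R$ is the resolution defined in Sect. 2.

Our main contribution is an algorithm that avoids this cost. Under Assumptions 1–3, and when $kR$ exceeds a constant, it finds all edges of weight at least $k$ from $O(k^{-1}\log U)$ events per user and reports no edge of much smaller weight (Theorem 1). Its expected time per event is $O(k^{-1}U^{\rho})$, where

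$$\rho=\frac{\log(A/k)}{\log(R/A)}$$

and $A$ is a constant (Theorem 2). For fixed $k$ and $R\ge U^{0.01}$, for example, this is constant time per event. The algorithm fits neither the backgrounds nor the triggering densities.

We then examine the limits of this result. The number of events is optimal, and cannot be achieved when $kR\to0$ (Theorem 3). The exponent $\rho$ is tied to the light bulb problem, a long-standing problem in algorithm design (Theorem 4). Cumulant statistics of fixed order can miss the statistical benefit of high resolution entirely (Theorem 5).

Several ingredients have precedents. Matching short signatures comes from sequence alignment (Altschul et al. 1990). Exponents of the form of $\rho$ are familiar from similarity search (Indyk and Motwani 1998; Christiani and Pagh 2017). Our rule for discarding indirect connections resembles the "definite defectives" rule of group testing (Aldridge et al. 2014). What is new is that these ideas can be made to work, at the optimal sample size, on branching data, where events come in bursts and unconnected users often appear together.

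Section 2 introduces the model. Section 3 presents the method and its guarantees, and Sect. 4 the lower bounds. We conclude in Sect. 5.

## 2 Multivariate ST-Hawkes processes and their clusters

Events are observed in a window $W=B\times[0,T]\subset\mathbb R^3$. User $v$ has conditional intensity

$$\lambda_v(z)=\mu_v(z)+\sum_{t_i<t}K_{u_iv}\,g_{u_iv}(z-z_i),$$

where $t$ is the time coordinate of $z$, and event $i$ occurs at $z_i$ and belongs to user $u_i$. The network consists of the ordered pairs $(u,v)$ with $K_{uv}>0$, loops included. As in the cumulant method of Yuan et al. (2021), the range of triggering is known. We choose units so that each probability distribution $g_{uv}$ is concentrated on $Q=[-1,1]^2\times(0,1]$.

We take the cluster construction of Hawkes and Oakes (1974) as the definition. Background events of user $u$ form a Poisson process with intensity $\mu_u$ on $W$. An event of $u$ at $y$ has a Poisson process of children of user $v$, with intensity $K_{uv}g_{uv}(\cdot-y)$ restricted to $W$. Here $\mu_u$ and $g_{uv}$ may be measures, so check-ins at discrete venues are covered. A background event and its descendants form a *cluster* $\xi$. The clusters form a Poisson process, whose intensity we denote by $\Pi$. We write $|\xi|$ for the size of a cluster and $N_v(\xi)$ for its number of $v$-events.

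Fix $M\ge2$, and let $U\ge2$.

**Assumption 1** (Stability) *The series $\sum_{j\ge0}K^j$ converges, and its row and column sums are at most $M$.*

**Assumption 2** (Activity) *For all $u,v$, we have $\mu_u(W)\le Mn$ and $\int g_{uv}(W-y)\,\mu_u(dy)\ge n$.*

**Assumption 3** (Resolution) *Each $\mu_u$ gives mass at most $1/R$ to every translate of $[0,1)^3$.*

The integral in Assumption 2 counts background events, discounted by the chance that a child would fall outside $W$. By Lemma 1 below, $Un\le\mathbb EN\le3M^3Un$. Locations enter through Assumption 3. A user with one background event per unit time has $R=1$ if only times are recorded, and $R=|B|$ if the events are located and spread evenly over $B$.

A *cell* is a translate of $[0,1)^3$ by an integer vector. The distance between two cells is the maximum-norm distance between these vectors, and the distance between two events is that between their cells. *Near* means at distance at most 1. Each cell is near 27 cells, and each child is near its parent. Let $\mathcal N_r(z)$ be the union of the cells within distance $r$ of $z$.

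Put $\alpha=1/(8M^2)$. The letter $C$ denotes constants that depend only on $M$. If $0\le f(\xi)\le|\xi|$, the Poisson exponential formula gives

$$\mathbb E\,e^{\alpha\sum_\xi f(\xi)}=\exp\int(e^{\alpha f}-1)\,d\Pi\le\exp\Big(\alpha\int fe^{\alpha|\xi|}\,d\Pi\Big).\tag{1}$$

Hence, with probability at least $1-e^{-x}$,

$$\sum_\xi f(\xi)\le\int fe^{\alpha|\xi|}\,d\Pi+x/\alpha.\tag{2}$$

We need three estimates, which hold under Assumptions 1–3 and are proved in the Appendix.

**Lemma 1** *(a) For every user $v$ and Borel set $E$,*
$$\int N_v(\xi\cap E)\,e^{2\alpha|\xi|}\,\Pi(d\xi)\le3M^2\sup_{u,z}\mu_u(E+z).$$
*(b) Let $f(\xi)$ count the $v$-events of $\xi$ that are strictly later than some $u$-event of $\xi$ and have a parent whose user $w$ satisfies $K_{wv}\le\kappa$. Then $\int fe^{\alpha|\xi|}\,d\Pi\le C\kappa n$.*

The second estimate controls chance encounters between clusters. If a measurable rule $I$ selects a set $I(\xi)$ of events from each cluster, put $\nu_I(E)=\int|I(\xi)\cap E|\,e^{\alpha|\xi|}\,\Pi(d\xi)$.

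**Lemma 2** *Let $I,J$ be two such rules, with $\sup_z\nu_I(\mathcal N_r(z))\le1$. With probability at least $1-e^{-x}$, the number of $I$-events within distance $r$ of a $J$-event of another cluster is at most*
$$4\,\nu_I(W)\sup_z\nu_J(\mathcal N_r(z))+4x/\alpha.$$

The third shows that bursts cannot imitate repeated encounters. The *footprint* $F_v$ is the set of cells near an event of $v$. Put $D=\lceil\alpha^{-1}\log R\rceil$, and call a set of cells *separated* if their pairwise distances exceed $2D+2$.

**Lemma 3** *If $R\ge81M^2$, then any fixed $m$ separated cells all lie in $F_v$ with probability at most $(81eM^2/R)^m$.*

## 3 Proposed method for network reconstruction

The method takes as input the events, the bounds $M,n,R$, and a target weight $k\in(0,1]$. It uses a small constant $\eta\in(0,1)$ and a large constant $A$, both depending only on $M$. Set

$$p=e^{-2M},\quad\varepsilon=\eta k,\quad\tau=\frac{p\varepsilon n}{8},\quad m=\Big\lceil\frac{\log U}{\log(R/A)}\Big\rceil,\quad\ell=\Big\lceil\frac{432M^3mn}{\tau}\Big\rceil.$$

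### 3.1 Candidate parents

A single cell may be visited by about $U/R$ users, but $m$ separated cells nearly identify one. We therefore match users on $m$-tuples of cells.

Fix any ordering of the cells, and list each footprint in that order. A *key* of user $u$ is an increasing $m$-tuple of separated cells of $F_u$ whose last member is at most $\ell$ places after its first in the list $F_u$.

Store all keys in a dictionary, with the users that own them. For each pair $u\ne v$ that shares a key, let $O_{uv}$ be the number of distinct cells that begin a shared key. Other pairs are never examined, and have $O_{uv}=0$. The candidate parents of $v$ are

$$\mathcal C_v=\{v\}\cup\{u\ne v:O_{uv}\ge\tau\}.$$

### 3.2 Removal of indirect connections

The candidates may include children, siblings and grandparents of $v$. To remove them, we count only the events that have a single possible source among the candidates.

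For each event $z$ of user $v$, find the users in $\mathcal C_v$ who have a strictly earlier event near $z$. If there is exactly one such user $u$, *credit* $z$ to $u$. Let $X_{uv}$ be the number of $v$-events credited to $u$. The reconstructed network is

$$\hat G=\{(u,v):X_{uv}\ge pkn/4\}.$$

### 3.3 Recovery guarantee

**Theorem 1** *The constants $\eta$ and $A$ can be chosen so that the following holds. Suppose that Assumptions 1–3 hold and that*
$$kR\ge A^2,\qquad kn\ge A\log U.\tag{3}$$
*Then, with probability at least $1-U^{-2}$,*
$$\{(u,v):K_{uv}\ge k\}\subseteq\hat G\subseteq\{(u,v):K_{uv}>\eta k\},$$
*and $X_{uv}/n$ is within a factor $A$ of $K_{uv}$ for every $(u,v)\in\hat G$. In particular, if all nonzero weights are at least $k$, then $\hat G$ is the true directed network.*

**Proof** Take $x=8\log U$. We use at most seven probability bounds for each pair $(u,v)$, each failing with probability at most $e^{-x}$. They all hold outside an event of probability $7U^{-6}\le U^{-2}$.

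The constants $C$ in this proof do not depend on $\eta$ or $A$. We fix $\eta$ in Step 4 and then take $A$ large. By (3), this makes each of
$$\frac{x}{\varepsilon n},\qquad\frac{m}{\varepsilon n},\qquad\frac1{\varepsilon R},\qquad\frac{D^3}{R}\tag{4}$$
as small as we wish. For the second quantity, note that $R/A\ge A\ge e$, so $m\le1+\log U$.

By (2) and Lemma 1(a), each user has at most $3M^3n+x/\alpha\le4M^3n$ events. Thus
$$|F_u|\le108M^3n.\tag{5}$$
Let $Z_{uv}$ count the $v$-events within distance 2 of a $u$-event of another cluster. Lemmas 1(a) and 2 give
$$Z_{uv}\le C(n/R+x).\tag{6}$$

*Step 1: there are few candidates.* Put
$$b_{uv}=\int N_v(\xi)\,\mathbb 1\{N_u(\xi)>0\}\,e^{\alpha|\xi|}\,\Pi(d\xi).$$
A cluster involves at most $|\xi|\le e^{\alpha|\xi|}/\alpha$ users, so $\sum_ub_{uv}\le Cn$ by Lemma 1(a).

Each cell of $F_u\cap F_v$ is near a $v$-event that has a $u$-event within distance 2. That $u$-event lies either in the same cluster or in another one. By (2) and (6),
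$$O_{uv}\le|F_u\cap F_v|\le27b_{uv}+C(n/R+x)\le27b_{uv}+\tau/2.$$
Therefore $\mathcal C_v$ is contained in the *nonrandom* set
$$\mathcal A_v=\{v\}\cup\{u:b_{uv}\ge\tau/54\},\qquad|\mathcal A_v|\le C/\varepsilon.\tag{7}$$

*Step 2: an edge produces many clean events.* Suppose $K_{uv}\ge\varepsilon$. Call a cluster *simple* if it consists of a background event of $u$, one child of user $v$, and nothing else. Every event has at most $M$ expected children. So the number of simple clusters is Poisson with mean $s\ge pK_{uv}n$, by Assumption 2. It is at least $s/2$, except with probability $e^{-s/8}\le e^{-x}$.

Let $I$ select the child from each simple cluster. Then $\nu_I(W)=e^{2\alpha}s$, and $\nu_I$ gives each cell mass at most $C/R$. We discard two kinds of selected children.

- Discard those within distance $2D+2$ of another selected child. By Lemma 2 with $J=I$, there are at most $C(sD^3/R+x)$.
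- Discard those near an event of another cluster whose user is in $\mathcal A_v$. By Lemma 2 and (7), there are at most $C(s/(\varepsilon R)+x)$.

The hypothesis of Lemma 2 holds in both cases because $D^3/R$ is small. By (4), at least $s/4\ge pK_{uv}n/4$ children remain. We call them *clean*.

*Step 3: every parent of weight at least $\varepsilon$ is a candidate.* Let $K_{uv}\ge\varepsilon$. Since $v\in\mathcal C_v$, we may assume $u\ne v$. The clean children occupy separated cells $c_1<\dots<c_h$ of $F_u\cap F_v$, with $h\ge2\tau$. If $i_j$ is the position of $c_j$ in $F_u$, then
$$\sum_{j=1}^{h-m+1}(i_{j+m-1}-i_j)\le m|F_u|,$$
and the same holds for the positions in $F_v$. By (5), the run $(c_j,\dots,c_{j+m-1})$ spans more than $\ell$ places in one of the lists for at most $216M^3mn/\ell\le\tau/2$ values of $j$. Every other run is a shared key. Hence $O_{uv}\ge2\tau-m-\tau/2\ge\tau$, and $u\in\mathcal C_v$.

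Because $u\in\mathcal C_v\subseteq\mathcal A_v$, every clean child is credited to $u$. This also holds when $u=v$. Thus
$$X_{uv}\ge pK_{uv}n/4\qquad\text{whenever }K_{uv}\ge\varepsilon.\tag{8}$$

*Step 4: indirect connections receive little credit.* Take any pair $(u,v)$, put $\kappa=\max(\varepsilon,K_{uv})$, and let $z$ be a $v$-event credited to $u$. If $z$ has a parent, of user $w$, then either $w=u$ or $w\notin\mathcal C_v$. In both cases $K_{wv}\le\kappa$, by Step 3.

There is a strictly earlier $u$-event near $z$. If it lies in another cluster, then $z$ is counted by $Z_{uv}$. If it lies in the same cluster, then $z$ is not the root, so $z$ is counted by the function $f$ of Lemma 1(b). By (2), (4) and (6),
$$X_{uv}\le C_1n\max(\varepsilon,K_{uv}),\tag{9}$$
where $C_1$ depends only on $M$. Choose $\eta$ with $C_1\eta<p/4$. Then (8) and (9) give all the claims. □

### 3.4 Computational complexity

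We count arithmetic and dictionary operations at unit cost per word.

**Theorem 2** *Under the conditions of Theorem 1, with $A$ large enough, the expected running time is at most*
$$Un\,(A/k)^m\le\frac Ak\,U^{\rho}\,\mathbb EN,\qquad\rho=\frac{\log(A/k)}{\log(R/A)}.$$
*For fixed $M$ and $k$, this is $U^{o(1)}\,\mathbb EN$ if $R\to\infty$, and $O(\mathbb EN)$ if $R\ge U^a$ for some fixed $a>0$.*

**Proof** Now $\eta$ is fixed, and $C$ may depend on it but not on $A$. Number the cells in order of first appearance. Counting sort then produces all ordered footprints in time $O(N+U)$.

Put $\Gamma=\binom{\ell}{m-1}$. Since $\ell\le Cm/k$, we have $\Gamma\le(C/k)^{m-1}$. A cell of $F_u$ begins at most $\Gamma$ keys of $u$ and belongs to at most $m\Gamma$ of them. Generating the tuples, checking separation and storing the keys takes time $O(m^2\Gamma N)$.

The time needed for the $O_{uv}$ is proportional to the number of triples ($u$, $v$, shared key). Fix $u$ and condition on the clusters that contain an event of $u$. They determine the keys of $u$. Let $S_u$ be their total size. A user $v$ can share a given key in two ways.

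- One of these $S_u$ events belongs to $v$ and is near a cell of the key. Summed over all $v$ and all keys, this accounts for at most $27m\Gamma S_u$ triples.
- All $m$ cells are near $v$-events of the remaining clusters. Those clusters form an independent Poisson process with intensity at most $\Pi$. By Lemma 3, the expected number of such $v$ is at most $U(A/R)^m\le1$ per key, provided $A\ge81eM^2$.

There are at most $27\Gamma N$ keys in all, and $\mathbb E\sum_uS_u\le\int|\xi|^2\,d\Pi\le CUn$. So the expected number of triples is at most $Cm\Gamma Un$.

To assign credits, store the earliest event time of each user in each cell that the user visits. An event of $v$ then needs $O(|\mathcal C_v|)$ lookups. By (7), the total is $O(N/k)$ on the event used in Theorem 1. On its complement the total is $O(UN)$, which contributes $O\big(U(\mathbb EN^2)^{1/2}U^{-1}\big)=O(Un)$ to the expectation.

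The expected time is therefore at most $C(m^2\Gamma+1/k)Un\le Un(A/k)^m$. Finally, $m-1\le\log U/\log(R/A)$ and $Un\le\mathbb EN$. □

## 4 Lower bounds

### 4.1 Number of events

**Theorem 3** *Let $M\ge16$, $n,R\ge1$ and $0<k\le1/2$. Suppose that*
$$n\le\frac{\log U}{32}\max\Big(\frac1k,\frac1{k^2R}\Big).$$
*For every estimator there is a process satisfying Assumptions 1–3, with all weights in $\{0,k\}$, whose network it recovers with probability at most $\exp\big(-\lfloor U/2\rfloor/(4\sqrt U)\big)$.*

**Proof** Take $W=[0,2]^2\times[0,4nR]$, and let every triggering density be the uniform density $g$ on $Q$. Form $\lfloor U/2\rfloor$ disjoint pairs of users. For a pair $(u,v)$, let $P_0$ be the law with no edge and constant backgrounds $\mu=1/R$. We consider two laws with $K_{uv}=k$.

Under $P_1$ the backgrounds are unchanged. Given the $N_u$ events of $u$, there are no children with probability at least $e^{-kN_u}$. So
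$$\int\min(dP_0,dP_1)\ge\mathbb E\,e^{-kN_u}\ge e^{-16kn}.$$

Under $P_2$ the background of $v$ is $\mu-k\mu\int_Wg(z-y)\,dy\ge\mu/2$. The intensity $\lambda_v(z)$ then has mean $\mu$ and variance at most $k^2\mu/4$. Hence
$$\mathrm{KL}(P_0\Vert P_2)\le\mathbb E_0\int_W\frac{(\lambda_v-\mu)^2}{\lambda_v}\le8k^2nR.$$
The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\Vert P')}$ (Tsybakov 2009, Lemma 2.6) gives an overlap of at least $\frac12e^{-8k^2nR}$.

So one of $P_1,P_2$ has overlap at least $1/(2\sqrt U)$ with $P_0$. Give each pair this law or $P_0$, according to independent fair coins. The resulting processes satisfy the assumptions, because $g(W-y)\ge1/4$ on at least three quarters of $W$. The posterior factorizes over the pairs, and the Bayes error for each pair is at least $1/(4\sqrt U)$. The claim follows. □

The second condition in (3) is therefore optimal up to a constant, and $kR$ must stay bounded away from zero for that many events to suffice. Raising $R$ from 1 to order $1/k$ reduces the requirement from at least order $k^{-2}\log U$ events to order $k^{-1}\log U$.

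### 4.2 Computation time

In the *light bulb problem* with correlation $\gamma\in(0,1)$ (Valiant 1988), one may read $U$ sequences of independent uniform signs, at unit cost per sign. The sequences are independent, except for one unknown pair whose corresponding signs have correlation $\gamma$. The task is to find this pair with probability at least $2/3$.

Dubiner (2010) achieves time $U^{2/(1+\gamma)+o(1)}$. Fast matrix multiplication does better for small $\gamma$ (Valiant 2015; Karppa et al. 2018). To our knowledge, Dubiner's exponent is the best available for $\gamma$ near 1, and no algorithm with time $U^{1+o(1)}$ is known for any fixed $\gamma<1$.

Fix $\rho_0\in(0,1)$, and consider the regime
$$R=e^{\sqrt{\log U}},\qquad k=R^{-\rho_0},\qquad n=k^{-1}\log^2U.\tag{10}$$
Here our method takes expected time $U^{1+\rho_0+o(1)}$. Put $\gamma_0=(1-\rho_0)/(1+\rho_0)$, so that $1+\rho_0=2/(1+\gamma_0)$.

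**Theorem 4** *Let $b>1$. Suppose that, in the regime (10) and under Assumptions 1–3, some algorithm recovers every network with nonzero weights at least $k$, with probability at least $0.9$ and in expected time $O(U^b)$. Then, for every fixed $\gamma\in(\gamma_0,1)$, the light bulb problem can be solved in time $O(U^b)$. It suffices that the algorithm handle constant backgrounds, a single edge and one fixed, spatially isotropic triggering density.*

Thus any $b<1+\rho_0$ would beat Dubiner's exponent for $\gamma$ slightly above $\gamma_0$.

**Proof** *A test on blocks of signs.* For standard normal variables $G,G'$ with correlation $\gamma$,
$$\frac{\log\mathbb P(G>t,\,G'>t)}{\log\mathbb P(G>t)}\longrightarrow\frac2{1+\gamma}<1+\rho_0\qquad(t\to\infty).$$
Consider the test that a block of signs has normalized sum above $t$. Let $p_0$ be the probability that one block passes, and $p_1$ the probability that two correlated blocks both pass. By the central limit theorem, we can fix $t$ and the block length so that $0<p_0<1$ and $p_1\ge p_0^{1+\rho_1}$ for some $\rho_1\in(0,\rho_0)$.

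Let $L=\lceil R^\delta\rceil$, where $0<3\delta<(\rho_0-\rho_1)/(1+\rho_1)$. Let $j$ be the largest integer with $p_1^jL^3R\ge k$, so $j=O(\log R)$. Put
$$\pi_0=p_0^j,\qquad\pi_1=p_1^j,\qquad\kappa=\pi_1L^3R\in[k,k/p_1).$$
Since $\pi_0\le\pi_1^{1/(1+\rho_1)}$ and $\pi_1=O(R^{-1-\rho_0})$, we have $\pi_0L^3=o(1/R)$.

*Turning sequences into users.* Let $W=[0,\sqrt R]^2\times[0,2n]$ and $\mathbf e=(0,0,1/2)$. Let $\psi$ be the probability density proportional to $(1/4-\Vert s\Vert_2)_+$, and define
$$g(\Delta)=\int\psi(s)\,\psi(s+\Delta-\mathbf e)\,ds.$$
This density is spatially isotropic and concentrated on $Q$.

Declare each sequence a leader or a follower by a fair coin. Assign $j$ fresh blocks of positions to each site $\zeta\in L^{-1}\mathbb Z^3$ within Euclidean distance 1 of $W$. If a sequence passes all $j$ tests at $\zeta$, give its user a number of points drawn from the Poisson distribution with mean $\pi'=-\log(1-\pi_0)$, conditioned to be positive. Otherwise give it none. The resulting count is exactly Poisson with mean $\pi'$.

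Place these points independently, with density $\psi(\cdot-\zeta)$ for a leader and $\psi(\cdot-\zeta-\mathbf e)$ for a follower, and keep those in $W$. Their total intensity is $O(\pi_0L^3)=o(1/R)$. Add an independent Poisson process to bring the intensity to exactly $1/R$.

The construction takes time $U^{1+o(1)}$. Each user is a homogeneous Poisson process, and the users are independent apart from the planted pair. With probability $1/2$, that pair consists of a leader $u$ and a follower $v$. We condition on this.

*The planted pair is almost a Hawkes pair.* At one site, its two counts take the values $(1,1)$, $(1,0)$ and $(0,1)$ with probabilities $\pi_1$, $\pi_0-\pi_1$ and $\pi_0-\pi_1$, up to errors $O(\pi_0^2)$. Larger values have probability $O(\pi_0^2)$. The same is true of $(Y_0+Y_1,Y_0+Y_2)$, where $Y_0,Y_1,Y_2$ are independent Poisson variables with means $\pi_1$, $\pi'-\pi_1$ and $\pi'-\pi_1$. Replacing the counts by such variables at all $O(L^3nR)$ sites changes the law by
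$$O(L^3nR\,\pi_0^2)=o(n/R)=o(1)$$
in total variation.

After this replacement, the pair is a Poisson process of clusters of size one or two. By a Riemann sum for a Lipschitz function, clusters with a $u$-event at $y$ and a $v$-event at $z$ have intensity
$$\omega(y,z)=\pi_1\sum_\zeta\psi(y-\zeta)\psi(z-\zeta-\mathbf e)=\frac\kappa R\Big(g(z-y)+O(L^{-1})\,\mathbb 1\{\Vert z-y\Vert_2\le1\}\Big).$$
Single events of $u$ have intensity $1/R-\int_W\omega(y,z)\,dz$. Single events of $v$ have intensity $1/R-\int_W\omega(y,z)\,dy$.

Compare this with the Hawkes pair with $K_{uv}=\kappa$, density $g$, and backgrounds $\mu_u=1/R$ and $\mu_v=(1-\kappa)/R$. Put $H(y)=g(W-y)\le1$. Its single events have intensities $e^{-\kappa H(y)}/R$ and $(1-\kappa)/R$. Its clusters of size two have intensity $\kappa g(z-y)e^{-\kappa H(y)}/R$, and its larger clusters have total mass $O(n\kappa^2)$. The $L^1$ distance between the two cluster intensities is therefore
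$$O\big(n\kappa\,(\kappa+L^{-1}+R^{-1/2}+n^{-1})\big),$$
where the last two terms come from the boundary of $W$. This tends to zero, because $n\kappa=O(\log^2U)=R^{o(1)}$. Two Poisson processes can be coupled to differ with probability at most the $L^1$ distance between their intensities.

So the whole data set is within $o(1)$, in total variation, of a Hawkes process that satisfies Assumptions 1–3 and has the single edge $(u,v)$. Run the assumed algorithm, stopping it at ten times its expected time bound. It returns the planted pair with probability at least $0.4-o(1)$, counting the coin flips. Repeat a constant number of times with fresh signs, and check any single pair returned against $O(\log U)$ further signs. □

### 4.3 Cumulant statistics

A *polynomial statistic of degree $q$* has the form
$$S=\sum_{j=0}^q\ \sum_{i_1,\dots,i_j\text{ distinct}}f_j\big((z_{i_1},u_{i_1}),\dots,(z_{i_j},u_{i_j})\big),$$
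with bounded measurable $f_j$. The empirical cumulants of Achab et al. (2017) and Yuan et al. (2021) are examples with $q=3$, whatever windows they use. Davis and Kresin (2026) express the efficiency lost by a given family of estimating equations as a projection error. We show that the loss for all statistics of a fixed degree together can be unbounded. The argument is in the spirit of the low-degree method (Kunisky et al. 2019).

**Theorem 5** *For all $n,R\ge1$ and $0<k\le1/4$, there are two three-user processes $P_0$ and $P_k$ satisfying Assumptions 1–3 with $M=4$, and differing only in whether $K_{23}$ is $0$ or $k$, such that every polynomial statistic of degree $q$ satisfies*
$$(\mathbb E_kS-\mathbb E_0S)^2\le\big(e^{C_qnk^2}-1\big)\operatorname{Var}_0S.$$
*The constant $C_q$ depends only on $q$.*

When $kR$ is large and $n$ is a large multiple of $1/k$, Theorem 1 detects this edge. Yet every such statistic moves by only $O(\sqrt k)$ standard deviations.

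**Proof** Take $T=1$ and $V\ge4nR$ venues, more than two units apart. A child occurs at its parent's venue, after a uniform delay in $(0,1]$. At each venue the background rate is $a=8n/V$, on $[0,1/2]$ for user 1 and on $[1/2,1]$ for users 2 and 3. Set $K_{11}=K_{12}=K_{13}=1/4$, and let the other entries vanish, apart from $K_{23}$. The assumptions hold. Let $\Pi_0,\Pi_k$ be the cluster intensities, with clusters regarded as sets of events.

Write $\nabla_yF(\mathcal X)=F(\mathcal X+y)-F(\mathcal X)$, and $\nabla^j$ for the iterated difference. For a polynomial $F$ of degree $q$ in a Poisson process, and finite intensities $\nu,\nu'$,
$$\mathbb E_{\nu'}F-\mathbb E_\nu F=\sum_{j=1}^q\frac1{j!}\int\mathbb E_\nu\nabla^jF\;d(\nu'-\nu)^{\otimes j},\tag{11}$$
$$\operatorname{Var}_\nu F=\sum_{j=1}^q\frac1{j!}\int(\mathbb E_\nu\nabla^jF)^2\,d\nu^{\otimes j}.\tag{12}$$
The first is Taylor's formula for $\mathbb E_\nu F=\sum_j\int f_j\,d\nu^{\otimes j}$. The second is the Fock space identity (Last and Penrose 2017, Chap. 18). All integrals below are finite because cluster sizes have exponential moments.

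We first show that every polynomial $f$ of degree $q$ in the events of one cluster satisfies
$$\Big|\int f\,d(\Pi_k-\Pi_0)\Big|\le C_qk\sqrt n\,\Vert f\Vert_{L^2(\Pi_0)}.\tag{13}$$
Clusters rooted at user 3 contribute nothing.

*Clusters rooted at user 1.* Condition on the events of users 1 and 2, whose law does not depend on $k$. Let $Y_1(t),Y_2(t)$ count them before time $t$. The events of user 3 are then Poisson with rate $Y_1/4+K_{23}Y_2$. Since $Y_1\ge1$ wherever $Y_2\ge1$,
$$\chi=\int_{\{Y_2>0\}}\frac{(kY_2)^2}{Y_1/4}\,dt\le4k^2N_2(\xi)^2.$$
By (11), (12) and the Cauchy–Schwarz inequality, the squared change in the conditional mean of $f$ is at most its conditional second moment under $\Pi_0$ times $\sum_{j=1}^q\chi^j/j!\le C_qk^2N_2(\xi)^{2q}$. Since $\int N_2(\xi)^{2q}\,d\Pi_0\le C_qn$, a second application of Cauchy–Schwarz bounds this contribution as in (13).

*Clusters rooted at an event $y$ of user 2.* By (11) with $\nu=0$, their contribution is
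$$\sum_{j=1}^q\frac{k^j}{j!}\int\mu_2(dy)\int\nabla^j_{z_1,\dots,z_j}f(\{y\})\,dz_1\cdots dz_j,$$
where the $z_i$ range over later events of user 3 at the same venue. The integrand is a signed sum of the values $f(y+z_J)$, for $J\subseteq\{1,\dots,j\}$. Differences of order $q+1$ vanish. So, for any further events $x_1,\dots,x_{q+1}$,
$$|f(y+z_J)|\le\sum_{\emptyset\ne I\subseteq\{1,\dots,q+1\}}|f(y+z_J+x_I)|.$$
Average over events $x_i$ of user 1 at the same venue, with independent uniform times in $[0,1/2]$. The contribution is then at most $C_qk\int|f|\,d\sigma$ in absolute value. Here $\sigma$ has density $a$, at each venue, on the configurations consisting of:

- between 1 and $q+1$ events of user 1 in $[0,1/2]$;
- one event of user 2 in $[1/2,1]$;
- at most $q$ later events of user 3.

The total mass of $\sigma$ is at most $C_qn$. Each such configuration is also a possible cluster under $\Pi_0$, rooted at user 1. Its density there is at least $a\,4^{-(2q+1)}e^{-(q+1)}$, because each event after the first occurs at rate at least $1/4$ and the total rate is at most $q+1$. Hence $\sigma\le C_q\Pi_0$, and Cauchy–Schwarz completes the proof of (13).

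By (13) and the Riesz representation theorem, there is $r\in L^2(\Pi_0)$ with $\Vert r\Vert^2\le C_qnk^2$ such that $\int f\,d(\Pi_k-\Pi_0)=\int fr\,d\Pi_0$ for all these $f$.

Now regard $S$ as a polynomial of degree $q$ in the Poisson process of clusters. The function $\mathbb E_0\nabla^j_{\xi_1,\dots,\xi_j}S$ is a polynomial of degree $q$ in the events of each $\xi_i$, and remains so when the other arguments are integrated out. In (11) we may therefore replace $\Pi_k-\Pi_0$ by $r\Pi_0$, one argument at a time. Cauchy–Schwarz and (12) give
$$(\mathbb E_kS-\mathbb E_0S)^2\le\operatorname{Var}_0S\,\sum_{j\ge1}\Vert r\Vert^{2j}/j!,$$
which is the claim. □

## 5 Conclusions

Localized triggering lowers both the statistical and the computational cost of network reconstruction. Under Assumptions 1–3, once $kR$ is large, order $k^{-1}\log U$ events per user are necessary and sufficient. For fixed $k$, the running time falls to linear as the resolution grows. This gives a quantitative form to the observation of Yuan et al. (2021) that locations can make reconstruction faster as well as more accurate. It also shows that cumulants of fixed order need not capture the gain.

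The results have limits. The method needs a known bounded triggering range, users of comparable activity, and the bounds $M,n,R$ as input. It does not cover small $kR$, or triggering from outside the window. It estimates weights only up to a constant factor, so accurate weights and triggering densities require a subsequent fit on the recovered edges. Our constants are large, and we have not tested the method numerically. Theorem 4 is a reduction, not an unconditional lower bound. Theorem 5 bounds standardized changes of the mean, and does not cover arbitrary nonlinear functions of a statistic.

## Appendix: Proofs of the cluster estimates

Exponential moments of Hawkes clusters are classical; see Reynaud-Bouret and Roy (2007). We give a proof because we need uniformity in $U$.

**Proof of Lemma 1** Let the clusters grow without restriction to $W$, which only increases the quantities to be bounded. The users in a cluster then form a multitype branching tree, and the lags are independent given the tree.

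Let $h_u\in[1,M]$ be the row sums of $\sum_jK^j$, so that $Kh=h-\mathbf 1$. Put $a=2\alpha=1/(4M^2)$. Let $\phi_u=\mathbb E_ue^{a|\xi|}$ for a cluster rooted at user $u$. Then $\phi$ is the increasing limit of the iteration
$$\phi_u\mapsto\exp\Big(a+\sum_vK_{uv}(\phi_v-1)\Big),$$
started from $\mathbf 1$. The bound $\phi\le1+2ah$ is preserved, since
$$e^{2ah_u-a}\le1+2ah_u-a+4a^2M^2=1+2ah_u.$$
Thus $\phi_u\le\beta:=1+1/(2M)$.

The column sums $h'$ of $\sum_jK^j$ satisfy $K^{\mathrm T}h'=h'-\mathbf 1\le(1-1/M)h'$. So the column sums of $K^j$ are at most $M(1-1/M)^j$.

(a) Classify each $v$-event by the users $u_0,\dots,u_j=v$ along its line of descent. Apply the Mecke formula (Last and Penrose 2017, Chap. 4) at each step of this line. Each event on the line carries an independent ordinary cluster of other descendants. The line therefore contributes
$$\prod_{i=0}^j\phi_{u_i}\ \prod_{i=1}^jK_{u_{i-1}u_i}\ \big(\mu_{u_0}*g_{u_0u_1}*\dots*g_{u_{j-1}u_j}\big)(E).$$
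The last factor is at most $\sup_{u,z}\mu_u(E+z)$. The other factors sum to at most $M\sum_j\beta^{j+1}(1-1/M)^j\le3M^2$.

(b) Let $z$ be an event counted by $f$. A strictly earlier $u$-event is neither $z$ nor a descendant of $z$, so it survives the removal of the subtree of $z$. By the Mecke formula, summing over $z$ amounts to taking an ordinary cluster, choosing a parent in it, and attaching an independent cluster rooted at user $v$, with weight $K_{wv}\le\kappa$. Therefore
$$\int fe^{\alpha|\xi|}\,d\Pi\le\beta\kappa\int|\xi|\,N_u(\xi)\,e^{\alpha|\xi|}\,d\Pi\le C\kappa n,$$
by the bound just proved for unrestricted clusters. □

**Proof of Lemma 2** We use a standard decoupling device (de la Peña and Giné 1999). Let $Z$ be the count in the lemma. Color each cluster red or blue by a fair coin, which gives two independent Poisson processes. Let $Z'$ count the blue $I$-events within distance $r$ of a red $J$-event. Given the uncolored clusters, $Z'$ has mean at least $Z/4$. So $\mathbb Ee^{\alpha Z/4}\le\mathbb Ee^{\alpha Z'}$ by Jensen's inequality.

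Given the red clusters, (1) yields
$$\mathbb E\big[e^{\alpha Z'}\mid\text{red}\big]\le\exp\Big(\alpha\sum_{\xi\text{ red}}\ \sum_{y\in J(\xi)}\nu_I(\mathcal N_r(y))\Big).$$
The inner sum is at most $|\xi|$, so (1) applies again:
$$\log\mathbb Ee^{\alpha Z'}\le\alpha\int\nu_I(\mathcal N_r(y))\,\nu_J(dy)=\alpha\int\nu_J(\mathcal N_r(z))\,\nu_I(dz).$$
Markov's inequality finishes the proof. □

**Proof of Lemma 3** Let $H(\xi)$ be the number of the given cells that are near a $v$-event of $\xi$. Suppose $H(\xi)\ge2$, and choose one such event for each of these cells. The chosen events are more than $2D$ apart, so their neighborhoods of radius $D$ are disjoint. The cluster is connected by steps of distance at most 1, so each neighborhood contains at least $D$ of its events. Hence $|\xi|\ge DH(\xi)$. It follows that $R^{H(\xi)-1}\le e^{\alpha|\xi|}$ whenever $H(\xi)\ge1$.

Put $\theta=R/(81M^2)\in[1,R]$. By Lemma 1(a),
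$$\log\mathbb E\,\theta^{\sum_\xi H(\xi)}=\int(\theta^H-1)\,d\Pi\le\theta\int\mathbb 1\{H\ge1\}\,e^{\alpha|\xi|}\,d\Pi\le\theta\cdot27m\cdot\frac{3M^2}{R}=m.$$
If all $m$ cells lie in $F_v$, then $\sum_\xi H(\xi)\ge m$. By Markov's inequality, this has probability at most $(e/\theta)^m$. □
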